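# Newton Derivatives and Sampled Hessians in Primal-Dual Minimization of Spectral Risk

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal-dual algorithm of Kouri and Surowiec minimizes a coherent risk measure through smooth subproblems, which are solved using a Newton derivative of the projection onto the risk envelope. We ask when this derivative exists and what the discretized method computes when it does not. For a spectral risk measure on a nonatomic space, we prove that the projection is Newton differentiable between Lebesgue spaces, with a norm gap, if and only if the mixing measure of confidence levels has Lebesgue-null support. For the Gini risk measure, the generalized Hessians produced by a tensor grid can miss the curvature of the risk entirely. Random sampling repairs this defect for every spectral risk measure. Consider a smooth unconstrained subproblem with fixed multiplier and penalty parameter. Under density, continuity, strict complementarity and entropy conditions, all Monte Carlo generalized Hessians near a point approximate the true Hessian, which we compute. Local Newton convergence at a nondegenerate solution is then independent of the sample size, once that size is large. Finally, dithering the Jacobian recovers the Hessian with high probability for any consistent equal-weight discretization, with no entropy condition.

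**Keywords** Risk-Averse Optimization, Spectral Risk Measures, Semismooth Newton Methods, Sample Average Approximation

**Mathematics Subject Classification (2020)** 49J52, 49M15, 65K10, 90C15

## 1 Introduction.

Risk-averse decision problems, including those governed by partial differential equations with random data, frequently take the form

$$\min_{x\in\mathcal X}\ \{g(x)+\Phi(G(x))\},\qquad \Phi(X)=\sup_{\theta\in\mathfrak A}\mathbb E[\theta X],$$

where $G(x)$ is a random loss and $\mathfrak A$ is the risk envelope. Kouri and Surowiec [15] treat the nonsmoothness of $\Phi$ with a method of multipliers; see [3] for a recent extension. Given a multiplier $\lambda$ and a penalty parameter $r>0$, their algorithm minimizes

$$L(x):=g(x)+\max_{\theta\in\mathfrak A}\Big\{\mathbb E[\theta G(x)]-\frac1{2r}\mathbb E[(\theta-\lambda)^2]\Big\}\tag{1}$$

and replaces $\lambda$ by $\mathbf P(\lambda+rG(x))$, where $\mathbf P$ is the $L^2$ projection onto $\mathfrak A$. The same projection appears in $\nabla L$. In [15, Sect. 7], the subproblem is sampled and then solved with generalized Hessians obtained from a Newton derivative.

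In the examples of [15], $\mathbf P$ is built from pointwise truncations, whose Newton differentiability is classical [11,19]. The algorithm, however, is stated for all finite coherent risk measures on $L^2$. For which of them does $\mathbf P$ have a Newton derivative? When it has none, do the sampled generalized Hessians approximate anything?

We answer these questions for the spectral risk measures, i.e., the mixtures of average values-at-risk [1,16]. A Newton derivative exists exactly when the mixing measure has Lebesgue-null support (Theorem 1). This excludes the Gini, power and exponential spectra. Nevertheless, under the nondegeneracy and regularity assumptions of Section 5, Monte Carlo sampling recovers the true Hessian for every spectrum (Theorems 2 and 3). The reason is an averaging effect. The sampled Jacobians are orthogonal projections determined by small random clusters of nearly tied losses, and these clusters occur with exactly the frequency needed. A regular grid may contain no such clusters.

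For a fixed finite sample, $\mathbf P$ is piecewise affine and its Jacobians are known [7,17]. Recent semismooth Newton methods for spectral risk [21,22] work in that setting, in which semismoothness gives no control as the sample grows. The mesh-independence theory of [12] starts from semismoothness in function space. That property holds for certain nonlocal operators of obstacle type [9], but Theorem 1 shows that it can fail here. In function space, $\mathbf P$ is the Wasserstein projection in the convex order, for which formulas and Lipschitz estimates are available [2,4,14]. The closest precedents for our sampling results concern the trace of the Jacobian. They are Vysotsky's cluster count for a one-dimensional gas [20] and the divergence formula of Hu and Lu for the sorted $\ell_1$ norm with Gaussian noise [13]. We treat quadratic forms of the Jacobian for general densities of bounded support, with exponential bounds that are stable under perturbation of the data.

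The paper is organized as follows. Section 2 collects the basic properties of $\mathbf P$, and Section 3 characterizes its Newton differentiability. Section 4 analyzes the sampled Jacobians. Section 5 applies this analysis to (1) and gives the tensor-grid counterexample. Section 6 introduces a dithered Newton step, and Section 7 concludes.

## 2 Problem Formulation and Assumptions.

We write $L^p=L^p(\Omega,\mathcal F,\mathbb P)$, denote the quantile function of $X$ by $q_X$, and denote the Lebesgue measure of a set by $|\cdot|$. The following assumption holds throughout.

**Assumption 1** *The probability space is nonatomic and $\Phi(X)=\int_0^1\sigma q_X\,\mathrm du$, where the spectrum $\sigma\in L^2(0,1)$ is nonnegative, nondecreasing and has integral one.*

Let $\mathcal K\subseteq(0,1)$ be the support of the measure $\mathrm d\sigma$. It is also the support in $(0,1)$ of the mixing measure $(1-u)\,\mathrm d\sigma(u)$. We call the components of $(0,1)\setminus\mathcal K$ *plateaus*. With $\Sigma(u):=\int_0^u\sigma$, set

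$$\Delta_\theta(A):=\mathbb E[\theta 1_A]-\Sigma(\mathbb P(A)),\qquad w_\theta(u):=\min_{\mathbb P(A)=u}\Delta_\theta(A)=\int_0^u(q_\theta-\sigma).$$

The risk envelope is $\mathfrak A=\{\theta\in L^2\mid\mathbb E[\theta]=1,\ \Delta_\theta\ge0\}$. An event $A$ is *tight* for $\theta$ if $\Delta_\theta(A)=0$. We write $\mathbf S:=\mathrm{Id}-\mathbf P$ for the proximal map of $\Phi$. The next two lemmas are essentially known [2,4,7,14,17].

**Lemma 1** *Let $Y,Z\in L^2$.*

*(a) We have $\theta=\mathbf P(Y)$ if and only if $\theta\in\mathfrak A$ and all lower level sets of $Y-\theta$, strict or not, are tight for $\theta$.*

*(b) There is a nondecreasing 1-Lipschitz function $T_Y:\mathbb R\to\mathbb R$, depending only on the law of $Y$, such that $\mathbf P(Y)=T_Y(Y)$. Moreover, $\|T_Y\circ q_Y-T_Z\circ q_Z\|_2\le\|q_Y-q_Z\|_2$.*

*Proof* Let $\theta\in\mathfrak A$ and $X=Y-\theta$. The layer-cake formula gives

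$$\Phi(X)-\mathbb E[\theta X]=\int_{\mathbb R}\Delta_\theta(\{X\le c\})\,\mathrm dc.$$

The left-hand side vanishes exactly when $\theta=\mathbf P(Y)$. The integrand is nonnegative and right continuous, and strict level sets are increasing limits of the others. This proves (a).

Write $Y=q_Y(U)$ with $U$ uniform on $(0,1)$. The point $\mathbf S(Y)$ minimizes

$$\Phi(X)+\tfrac12\|X-Y\|_2^2\ \ge\ \int_0^1\sigma q_X+\tfrac12\|q_X-q_Y\|_2^2,$$

and equality holds if $X=q_X(U)$. Hence $\mathbf S(Y)$ is the isotonic regression of $q_Y-\sigma$, evaluated at $U$. A tight event minimizes $\mathbb E[\theta1_A]$ among events of equal probability. By (a), $\mathbf P(Y)$ and $\mathbf S(Y)$ are therefore comonotone, so each is a nondecreasing 1-Lipschitz function of their sum. The inequality in (b) is the nonexpansivity of $\mathbf P$ at $q_Y(U)$ and $q_Z(U)$. □

A *pool* of $Y$ is an event $\{\mathbf S(Y)=c\}$ of positive probability. Its *rank interval* is the open interval with endpoints $\mathbb P(\mathbf S(Y)<c)$ and $\mathbb P(\mathbf S(Y)\le c)$.

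We identify $\mathbb R^N$ with the random variables that are constant on each of $N$ equally likely cells. The inner product is $\langle y,z\rangle_N=N^{-1}\sum_iy_iz_i$, and scalar functions act coordinatewise. By Lemma 1(b), $\mathbf P$ and $\mathbf S$ restrict to maps $\mathbf P_N$ and $\mathbf S_N$ on $\mathbb R^N$, and

$$\|\mathbf P_N(y)-T_Y(y)\|_N\le2\|q_y-q_Y\|_2.\tag{2}$$

The map $\mathbf P_N$ is the projection onto the sampled risk envelope.

Let $y_{(1)}\le\dots\le y_{(N)}$ be the order statistics and let $a_l:=y_{(l)}-N\int_{(l-1)/N}^{l/N}\sigma$. We call $k\in\{1,\dots,N-1\}$ a *cut* of $y$ if

$$\operatorname{mean}(a_{k+1},\dots,a_j)-\operatorname{mean}(a_i,\dots,a_k)>0\qquad\forall\, i\le k<j.\tag{3}$$

The vector $y$ is *generic* if its coordinates are distinct and none of these differences vanishes for any $k$. Generic vectors form an open set of full measure. For such $y$, splitting the sorted indices at the cuts gives a partition $\pi(y)$ of $\{1,\dots,N\}$. We denote by $M_\pi$ the orthogonal projection that averages over the blocks of a partition $\pi$.

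**Lemma 2** *If $y$ is generic, then the blocks of $\pi(y)$ are the level sets of $\mathbf S_N(y)$, and*

$$J(y):=\mathbf P_N'(y)=\mathrm{Id}-M_{\pi(y)}.$$

*Furthermore, $\mathbf S$ is a nonexpansive map of $L^p$ into itself for $2\le p\le\infty$.*

*Proof* Restricting the preceding minimization to $\mathbb R^N$ shows that $\mathbf S_N(y)$, listed in the order of $y$, is the isotonic regression of $a$. It consists of the slopes of the greatest convex minorant of the partial sums of $a$. The interior vertices of this minorant are the cuts, which are constant near a generic $y$. This proves the first claim.

Each $M_\pi$ has $\ell^p$ norm one, so $\mathbf S_N$ is nonexpansive in $\ell^p$. For finite $p$, approximate a pair in $L^p$ on a common partition into equally likely cells, and use Fatou's lemma and $\mathbf S(1)=0$. The case $p=\infty$ follows by taking limits. □

Since $\mathbf P_N$ is piecewise affine, its Clarke Jacobian $\partial\mathbf P_N(y)$ is the convex hull of the limits of $J(z)$ as generic $z$ tend to $y$.

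## 3 Newton Differentiability of the Multiplier Update.

We say that $\mathbf P:L^p\to L^{p'}$ is *Newton differentiable* if there is a map $D:L^p\to\mathcal L(L^p,L^{p'})$ such that, for every $Y\in L^p$,

$$\|\mathbf P(Z)-\mathbf P(Y)-D(Z)(Z-Y)\|_{p'}=o(\|Z-Y\|_p)\quad\text{as }Z\to Y.$$

As in [11], one map $D$ must serve all base points. If $D$ could depend on $Y$, every Lipschitz map would qualify [8].

Call a pool *active* if its rank interval meets $\mathcal K$. Let $M_Z$ average over each active pool of $Z$ and act as the identity elsewhere.

**Theorem 1** *Under Assumption 1, the following are equivalent:*

*(i) $|\mathcal K|=0$;*

*(ii) $\mathbf P:L^p\to L^{p'}$ is Newton differentiable whenever $2\le p\le\infty$ and $1\le p'<p$;*

*(iii) $\mathbf P:L^\infty\to L^1$ is Newton differentiable.*

*When they hold, $D(Z)=\mathrm{Id}-M_Z$ is a Newton derivative.*

*Proof* Assume (i). Let $Z_n\to Y$ in $L^2$ with $t_n:=\|Z_n-Y\|_2>0$. Write $\theta=\mathbf P(Y)$ and $X=\mathbf S(Y)$, define $\theta_n$ and $X_n$ likewise, and let $M_n=M_{Z_n}$. Both $\|\theta_n-\theta\|_2$ and $\|X_n-X\|_2$ are at most $t_n$. Since $M_nX_n=X_n$, the remainder is

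$$R_n=M_n(Z_n-Y)-(X_n-X)=(X-M_nX)+M_n(\theta_n-\theta).\tag{4}$$

By Lemma 2, $\|R_n\|_p\le2\|Z_n-Y\|_p$. Interpolation therefore reduces (ii) to showing that $\|R_n\|_1=o(t_n)$. In proving each such estimate, we may pass to subsequences.

*Tight events.* We first show that

$$\mathbb E[(\theta-\theta_n)1_{A_n}]=o(t_n)\quad\text{whenever }A_n\text{ is tight for }\theta_n.\tag{5}$$

The left-hand side equals $\Delta_\theta(A_n)$ and lies in $[0,t_n]$. We may assume that $\mathbb P(A_n)\to u$, and then $w_\theta(u)=0$. We claim that there are events $A_n'$, tight for $\theta$, with $\mathbb P(A_n\triangle A_n')\to0$. If $u\in\{0,1\}$, take $\emptyset$ or $\Omega$. Otherwise, for $c=q_\theta(u)$,

$$\mathbb E[(\theta-c)1_{A_n}]\to\Sigma(u)-cu=-\mathbb E[(c-\theta)_+].$$

Thus the probabilities of $\{\theta<c\}\setminus A_n$ and $A_n\cap\{\theta>c\}$ tend to zero. By nonatomicity, we can choose $A_n'$ of probability $u$ between $\{\theta<c\}$ and $\{\theta\le c\}$ with $\mathbb P(A_n\triangle A_n')\to0$. This proves the claim. Since $\mathbb E[(\theta-\theta_n)1_{A_n'}]=-\Delta_{\theta_n}(A_n')\le0$, we obtain $\Delta_\theta(A_n)\le t_n\mathbb P(A_n\triangle A_n')^{1/2}$, which gives (5).

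*Large active pools.* Fix $\gamma>0$ and let $B_n=\{X_n=c_n\}$ be active pools with $\mathbb P(B_n)\ge\gamma$. Each is a difference of nested tight events, so (5) gives $\|1_{B_n}M_n(\theta_n-\theta)\|_1=o(t_n)$.

The numbers $c_n$ are bounded, and we may assume that $c_n\to c$. For every $\epsilon>0$, we have $\mathbb P(B_n\cap\{|X-c|>\epsilon\})\to0$. Hence $\mathbb P(B_n\cap\{X\ne c\})\to0$. Eventually $\mathbb P(B_n\cap\{X=c\})\ge\gamma/2$, which forces $|c_n-c|=O(t_n)$. Consequently,

$$\|1_{B_n}(X-c)\|_1\le(t_n+|c_n-c|)\,\mathbb P(B_n\cap\{X\neq c\})^{1/2}=o(t_n).$$

By (4), $\|1_{B_n}R_n\|_1=o(t_n)$.

*Plateaus.* Write $X_n=q_{X_n}(U_n)$ with $U_n$ uniform. Fix a plateau $I$, on which $\sigma=\sigma_I$, and let $C_n$ be $\{U_n\in I\}$ with the active pools removed. An active rank interval that meets $I$ contains an endpoint of $I$, so there are at most two of them. If $C_n$ is not null, it therefore has the form $\{\alpha_n<U_n\le\beta_n\}$, where neither endpoint lies in a rank interval. Up to null sets, $\{U_n\le\alpha_n\}$ and $\{U_n\le\beta_n\}$ are then lower level sets of $X_n$ or trivial events, so they are tight. For every event $C\subseteq C_n$,

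$$0\le\Delta_{\theta_n}(\{U_n\le\alpha_n\}\cup C)=\mathbb E[(\theta_n-\sigma_I)1_C],$$

with equality for $C=C_n$. Equality thus holds for all $C$. Applying (5) with $C=\emptyset$ and $C=C_n\cap\{\pm(\theta_n-\theta)>0\}$ yields

$$\|1_{C_n}R_n\|_1=\|1_{C_n}(\theta_n-\theta)\|_1=o(t_n).$$

Given $\epsilon>0$, use (i) to choose $m$ plateaus of total length at least $1-\epsilon$, and set $\gamma=\epsilon/(2m)$. The last two steps cover $\Omega$, except for probability $2\epsilon$, by at most $3m$ events. Since $\|R_n\|_2\le2t_n$, we obtain $\limsup\|R_n\|_1/t_n\le2\sqrt{2\epsilon}$. This proves (ii), which contains (iii).

*Necessity.* Suppose that (iii) holds with some $D$ and that $\kappa:=|\mathcal K\cap(0,b)|>0$ for some $b<1$. Let $U$ be uniform and $X=\min\{U,b\}$. Let $\theta$ be obtained from $\sigma(U)$ by averaging over $\{U>b\}$. Then $Y:=X+\theta$ is bounded, and $\mathbf P(Y)=\theta$ by Lemma 1(a).

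Partition $\Omega$ into cells according to the value of $U$, using $(b,1)$ and $n$ equal subintervals of $(0,b)$. Call a cell active if its open interval meets $\mathcal K$. Let a bar denote averaging over all cells, and let $M_n$ now average over the active cells only. Define

$$\theta_n=(1-\tfrac1n)\theta+\tfrac1n\bar\theta,\qquad Z_n=\bar X+\theta_n,$$

so that $\|Z_n-Y\|_\infty=O(1/n)$. We claim that, for sufficiently small $\|W\|_\infty$,

$$\mathbf P(Z_n+W)=\theta_n+(\mathrm{Id}-M_n)W.\tag{6}$$

On a cell with interval $(\alpha,\beta)$, consider the constraints

$$\mathbb E[\vartheta1_A]\ge\Sigma(\alpha+\mathbb P(A))-\Sigma(\alpha)$$

for events $A$ in the cell, with equality for the whole cell. Since $\sigma$ is nondecreasing, these constraints on all cells imply $\vartheta\in\mathfrak A$. They hold for $\theta$ and $\bar\theta$. On an active cell, the slack of $\bar\theta$ is a nonzero concave function of $v=\mathbb P(A)$ that vanishes at both endpoints. It therefore dominates a positive multiple of $\min\{v,\beta-\alpha-v\}$. Hence the constraints hold for $\bar\theta+n(\mathrm{Id}-M_n)W$ when $W$ is small, and by convexity for the right-hand side of (6). For small $W$, each lower level set of $\bar X+M_nW$ consists of initial cells and possibly part of the next cell, which is then inactive. Such sets are tight, so Lemma 1(a) proves (6).

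Let $V$ be an open ball about $Z_n$, of radius at most $1/n$, on which (6) holds. Since $M_n(\theta_n-\theta)=0$, every $Z\in V$ satisfies

$$\|\mathbf P(Z)-\mathbf P(Y)-(\mathrm{Id}-M_n)(Z-Y)\|_1=\|X-M_nX\|_1\ge\frac{\kappa b}{4n}.\tag{7}$$

Let $F_j$ be the set of $Y'\in V$ for which

$$\|(D(Z)-\mathrm{Id}+M_n)(Z-Y')\|_1\le\tfrac1n\|Z-Y'\|_\infty\quad\forall\,Z\in V\text{ with }\|Z-Y'\|_\infty<1/j.$$

These sets are closed in $V$, and they cover $V$ by (iii) and (6). By Baire's theorem, one of them has an interior point $Z$. At this point, $\|D(Z)-\mathrm{Id}+M_n\|\le1/n$. By (7), the Newton remainder with base point $Y$ is then at least $\kappa b/(4n)-O(n^{-2})$, whereas $\|Z-Y\|_\infty=O(1/n)$. This contradicts (iii). □

*Remark 1* The criterion depends only on the support of the mixing measure. A mixture of average values-at-risk with Cantor-distributed levels has a Newton derivative. A countable mixture that charges every rational level has none. Neither does any strictly increasing spectrum.

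## 4 Convergence Analysis for Sampled Jacobians.

From now on, $\mathcal K$ is arbitrary. We call $Y$ *regular* if it is bounded, has a Lebesgue density, and satisfies the strict complementarity condition

$$w_{\mathbf P(Y)}>0\quad\text{on the rank interval of every pool of }Y.\tag{8}$$

For regular $Y$, write $T=T_Y$ and define, for $H,H'\in L^2$,

$$Q(H,H'):=\mathbb E\Big[T'(Y)\big(H-\mathbb E[H\mid\mathbf S(Y)]\big)\big(H'-\mathbb E[H'\mid\mathbf S(Y)]\big)\Big].$$

*Remark 2* If $Y$ is bounded and has a density, then $cY$ is regular for all but countably many $c>0$. The rank intervals are the maximal open intervals on which the convex minorant of $u\mapsto\int_0^u(cq_Y-\sigma)$ is affine, and the zeros of $w_{\mathbf P(cY)}$ are the contact points. Increasing $c$ adds a strictly convex function and makes every contact point exposed. An exceptional $c$ is thus the largest value at which some pair of rationals shares a rank interval.

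In this section, $N\to\infty$ along any subsequence. Events hold with *overwhelming probability* if they fail with probability at most $e^{-cN}$ for some $c>0$ and all large $N$. We write $A_N\approx B_N$ if, for every $\epsilon>0$, the bound $|A_N-B_N|\le\epsilon$ holds with overwhelming probability.

Let $Y$ have density $f$. Let $y_1,\dots,y_N$ be independent with common density $f_N$, where $f_N\to f$ in $L^1$ and all supports lie in a fixed bounded interval. Hoeffding's inequality and (2) give, for bounded Borel $\psi$,

$$\frac1N\sum_i\psi(y_i)\approx\mathbb E[\psi(Y)],\qquad\|q_y-q_Y\|_2\approx0,\qquad\|\mathbf P_N(y)-T(y)\|_N\approx0.\tag{9}$$

The next lemma differentiates the last relation along the diagonal. Its proof uses a change of variables in the spirit of Ramer's formula [18]; compare the Stein-type variance bounds for divergences in [5].

**Lemma 3** *In this setting, and without assuming (8), every bounded Borel function $\psi$ satisfies*

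$$\frac1N\sum_i\psi(y_i)J_{ii}(y)\approx\mathbb E[\psi(Y)T'(Y)].$$

*Proof* Since $0\le J_{ii}\le1$, approximation and (9) allow us to assume that $\psi$ is Lipschitz and $|\psi|\le1$. Fix $\epsilon\in(0,1)$ and choose $\beta\in(0,\epsilon)$ with $-\log(1-\beta)\le\epsilon^2/72$. Convolving $f$ with a narrow Laplace kernel gives a positive density $\bar f$ such that $\|\bar f-f\|_1<\beta$ and $\log\bar f$ is Lipschitz. Choose $\kappa>0$ so that $\kappa\operatorname{Lip}(\psi)\le\epsilon$ and $\kappa\operatorname{Lip}(\log\bar f)\le\epsilon$. Let $\chi$ be the truncation to $[-\kappa,\kappa]$ and set

$$u_i(y):=\psi(y_i)\,\chi\big(\mathbf P_N(y)_i-T(y_i)\big).$$

The vector field $u$ is 3-Lipschitz and $|u_i|\le\kappa$.

Fix an index set $\mathcal I$ and freeze the other coordinates. For $|t|\le1/6$, the map $y_{\mathcal I}\mapsto y_{\mathcal I}+tu_{\mathcal I}(y)$ is a bi-Lipschitz bijection. Apply the bound $|\log(1+\zeta)-\zeta|\le|\zeta|^2$, valid for complex $|\zeta|\le1/2$, to the eigenvalues of $tu_{\mathcal I}'$. The change of variables formula then gives

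$$1=\int\det(\mathrm{Id}+tu_{\mathcal I}')\prod_{i\in\mathcal I}\bar f(y_i+tu_i)\,\mathrm dy_{\mathcal I}\ \ge\ e^{-N(9t^2+\epsilon|t|)}\int e^{t\sum_{i\in\mathcal I}\partial_iu_i}\prod_{i\in\mathcal I}\bar f(y_i)\,\mathrm dy_{\mathcal I}.$$

By Markov's inequality with $t=\pm\epsilon/18$, the estimate

$$\Big|\sum_{i\in\mathcal I}\partial_iu_i\Big|\le2\epsilon N\tag{10}$$

fails with probability at most $2e^{-N\epsilon^2/36}$ under the product of the densities $\bar f$.

Now sample $f_N$ as the mixture $\min\{f_N,\bar f\}+(f_N-\bar f)_+$, and let $\mathcal I$ contain the indices drawn from the first component. For large $N$, this component has mass at least $1-\beta$. Given $\mathcal I$ and the other coordinates, the density of $y_{\mathcal I}$ is at most $(1-\beta)^{-N}\prod_{i\in\mathcal I}\bar f(y_i)$. Hence (10) holds with overwhelming probability for our sample.

Also with overwhelming probability, at most $2\epsilon N$ indices lie outside $\mathcal I$, and by (9) at most $\epsilon N$ indices satisfy $|\mathbf P_N(y)_i-T(y_i)|\ge\kappa$. At all other indices,

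$$|\partial_iu_i-\psi(y_i)(J_{ii}(y)-T'(y_i))|\le\epsilon.$$

Thus $|N^{-1}\sum_i\psi(y_i)(J_{ii}(y)-T'(y_i))|\le C\epsilon$ for an absolute constant $C$. Together with (9), this proves the lemma. □

*Remark 3* The number of blocks is $\#\pi(y)=\operatorname{tr}M_{\pi(y)}$, so $\#\pi(y)/N\approx1-\mathbb E[T'(Y)]$. For $\sigma(u)=2u$ and $Y$ uniform on $[0,2/t^2]$ with $0<t<1$, the limit is $1-t^2$. This special case is the formula of Vysotsky [20], who derived it from integrated random walks.

We can now prove the main estimate.

**Proposition 1** *Let $Y$ be regular with $|Y|\le b$, let $H$ take values in a finite set $V\subset\mathbb R$, and let $\nu$ be the law of $(Y,H)$. For every $\epsilon>0$ there is $\delta>0$ with the following property. Suppose that $N\ge1/\delta$ and that $(y_i,h_i)$, $i\le N$, are independent samples from a law on $[-b,b]\times V$. Suppose also that this law is within $\delta$ of $\nu$ in total variation and that its first marginal has a density. Then, with probability at least $1-e^{-\delta N}$,*

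$$|\langle h,Jh\rangle_N-Q(H,H)|\le\epsilon\quad\text{whenever }\|z-y\|_\infty<\delta/N\text{ and }J\in\partial\mathbf P_N(z).$$

*Proof* Arguing by contradiction, it suffices to consider sequences $\nu_N\to\nu$ and $\delta_N\to0$ and to prove that $\langle h,J(z)h\rangle_N\approx Q(H,H)$ uniformly over generic $z$ with $\|z-y\|_\infty<\delta_N/N$. All statements involving $z$ below are uniform in this sense.

Let $m(Y)$ and $v(Y)$ be the conditional mean and variance of $H$ given $Y$, and define $m_N$ and $v_N$ similarly under $\nu_N$. We choose uniformly bounded versions. Convergence in total variation and Hoeffding's inequality give $\|m_N(y)-m(y)\|_N\approx0$, and likewise for $v_N$. Write $h=m_N(y)+e$.

*Stability of the partition.* Fix $\beta\in(0,1)$ and call the gap $k$ *narrow* if $\beta(y_{(k+1)}-y_{(k)})\le2\delta_N/N$. Reveal the samples one at a time. The conditional probability of falling within $2\delta_N/(\beta N)$ of an earlier sample is at most the $f_N$-mass of a set of length $4\delta_N/\beta$, which tends to zero uniformly. The number $n_0$ of narrow gaps is at most twice the number of such samples. Binomial domination gives $n_0/N\approx0$.

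Suppose that $k$ is not narrow. Then it separates the same indices in $z$ as in $y$. Replacing $y$ by $z$ changes each difference in (3) by at most $2\delta_N/N$. Replacing $y$ by $(1\pm\beta)y$ raises or lowers it by more than this amount. Thus

$$k\text{ is a cut of }(1-\beta)y\implies k\text{ is a cut of }z\implies k\text{ is a cut of }(1+\beta)y.$$

Sort the indices by $y$. Let $\pi^-$ split them at the cuts of $(1-\beta)y$ that are not narrow. Let $\pi^+$ split them at all cuts of $(1+\beta)y$, at all narrow gaps, and at the neighbors of narrow gaps. An index in a nonsingleton block of $\pi^+$ has the same rank in $z$ as in $y$. Hence $\pi^+$ refines $\pi(z)$, which refines $\pi^-$, and

$$M_{\pi^-}\le M_{\pi(z)}\le M_{\pi^+}\tag{11}$$

as quadratic forms. With $\tau(c):=\mathbb E[T'_{cY}(cY)]$, Lemma 3 gives

$$\frac{\operatorname{tr}(M_{\pi^+}-M_{\pi^-})}N\le\frac{\#\pi((1+\beta)y)-\#\pi((1-\beta)y)+4n_0}N\approx\tau(1-\beta)-\tau(1+\beta).\tag{12}$$

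The function $\tau$ is continuous at one. Indeed, the functions $t\mapsto T_{cY}(ct)$ are uniformly Lipschitz and converge to $T$ in $L^2(f\,\mathrm dt)$ as $c\to1$. Every locally uniform subsequential limit agrees with $T$ a.e. on $\{f>0\}$, and so has derivative $T'$ a.e. there. The derivatives converge weakly* along the subsequence, and testing against $f$ gives $c\,\tau(c)\to\tau(1)$.

*The centered part.* Given $y$, the $e_i$ are independent, centered and bounded. If $\pi$ is determined by $y$, then

$$\langle e,M_\pi e\rangle_N=\frac1N\sum_{B\in\pi}\frac1{\#B}\Big(\sum_{i\in B}e_i\Big)^2\approx\frac1N\sum_i(M_\pi)_{ii}\,v_N(y_i).$$

This is Bernstein's inequality, since the summands are conditionally independent and uniformly subexponential by Hoeffding's inequality. Apply it to $\pi^\pm$, use (11) and (12), and take $\beta$ small. This shows that $\langle e,J(z)e\rangle_N\approx\langle e,J(y)e\rangle_N$. Applying it next to $\pi(y)$ and to the partition into singletons, and using Lemma 3, we obtain

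$$\langle e,J(z)e\rangle_N\approx\mathbb E[T'(Y)v(Y)].\tag{13}$$

*The conditional mean.* Let $S(t)=t-T(t)$ and write $m=\phi\circ S+m^\circ$, where $\phi(S(Y))=\mathbb E[H\mid S(Y)]$. Off the pools, $Y$ is a.s. a function of $S(Y)$. Hence $m^\circ(Y)$ vanishes off the pools and has mean zero on each of them.

Lemma 2 gives $J(z)\phi(\mathbf S_N(z))=0$ for any function $\phi$. By (9), it follows that $\|J(z)\phi(S(y))\|_N\approx0$, first for Lipschitz $\phi$ and then, by approximation, for bounded Borel $\phi$.

We next show that $\|M_{\pi(z)}m^\circ(y)\|_N\approx0$. By linearity and approximation, we may assume that $m^\circ$ is supported on one pool $\{S=c\}$, with rank interval $(\alpha_1,\alpha_2)$. By Lemma 1, every cut $k$ of $z$ satisfies $w_{\mathbf P_N(z)}(k/N)=0$, while

$$\|w_{\mathbf P_N(z)}-w_{\mathbf P(Y)}\|_\infty\le\|q_z-q_Y\|_2\approx0.$$

Fix a small $\gamma>0$. By (8), with overwhelming probability no cut has $k/N\in[\alpha_1+\gamma,\alpha_2-\gamma]$. Since $Y$ has a continuous law, a single block of $\pi(z)$ then contains all but $O(\gamma N)$ of the indices with $S(y_i)=c$. This block has at least $(\alpha_2-\alpha_1)N/2$ elements, and the sum of $m^\circ(y_i)$ over it is $O(\gamma N)$ by (9). Therefore $\|M_{\pi(z)}m^\circ(y)\|_N=O(\sqrt\gamma)$ with overwhelming probability, as required.

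We have shown that $\|J(z)m_N(y)-m^\circ(y)\|_N\approx0$. Hoeffding's inequality gives $\langle e,m^\circ(y)\rangle_N\approx0$. Since $J(z)$ is an orthogonal projection, (13) yields

$$\langle h,J(z)h\rangle_N\approx\mathbb E[T'(Y)v(Y)]+\mathbb E[m^\circ(Y)^2].$$

The right-hand side equals $Q(H,H)$ because $T'(Y)=1$ a.s. on the pools. □

## 5 Applications to the Primal-Dual Subproblem.

We now fix $\lambda$ and $r$ in (1) and set $Y_x:=\lambda+rG(x)$. Recall from [15, Sects. 3–4] that

$$\nabla L(x)=\nabla g(x)+\mathbb E[\mathbf P(Y_x)\nabla G(x)].$$

**Assumption 2** *The space $\mathcal X$ is a Hilbert space, $\Omega$ is a compact metric space with its Borel sets, $\lambda\in C(\Omega)$, and $g$ is twice continuously differentiable. The loss $G(x,\omega)$ is twice Fréchet differentiable in $x$, and $G$, $\nabla G$ and $\nabla^2G$ are jointly continuous. At the point $\bar x\in\mathcal X$, the random variable $Y:=Y_{\bar x}$ is regular.*

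### 5.1 The Hessian.

With $\Gamma:=\nabla G(\bar x)$, define the operator $\mathbf H$ by

$$\langle d,\mathbf Hd'\rangle:=\big\langle d,\big(\nabla^2g(\bar x)+\mathbb E[T(Y)\nabla^2G(\bar x)]\big)d'\big\rangle+r\,Q(\langle\Gamma,d\rangle,\langle\Gamma,d'\rangle).$$

The last term is a weighted conditional covariance. A conditional covariance also appears in the Hessian of the unsmoothed average value-at-risk [6].

**Theorem 2** *Under Assumptions 1 and 2, $\nabla L$ is Fréchet differentiable at $\bar x$ with derivative $\mathbf H$.*

*Proof* Let $H$ and $H'$ take finitely many values, and let $(y_i,h_i,h_i')$ be independent copies of $(Y,H,H')$. For each $s$, the vector $y+sh$ is a.s. generic, so

$$\langle h',\mathbf P_N(y+th)-\mathbf P_N(y)\rangle_N=\int_0^t\langle h',J(y+sh)h\rangle_N\,\mathrm ds\quad\text{a.s.}$$

Translations are continuous in $L^1(\mathbb R)$. The laws of $(Y+sH,H\pm H')$ are therefore continuous in $s$ in total variation. Take expectations and let $N\to\infty$. By (9), Proposition 1 and polarization,

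$$\mathbb E[H'(\mathbf P(Y+tH)-\mathbf P(Y))]=t\,Q(H,H')+o(t).$$

Since $\mathbf P$ is nonexpansive, this expansion extends to all of $L^2\times L^2$ and is uniform on compact sets. The set $\{\langle\Gamma,d\rangle\mid\|d\|\le1\}$ is relatively compact by the Arzelà–Ascoli theorem. Moreover, $Y_{\bar x+td}=Y+tr\langle\Gamma,d\rangle+o(t)$ uniformly for $\|d\|\le1$. Expanding the formula for $\nabla L$ completes the proof. □

### 5.2 Monte Carlo Sampling.

Given nodes $\omega_1,\dots,\omega_N$ and a discrete multiplier $\lambda^N\in\mathbb R^N$, put $y_i(x):=\lambda^N_i+rG(x,\omega_i)$. Let $L_N$ be the equal-weight discretization of (1). Its generalized Hessians are

$$\mathbf H_N(x,J):=\nabla^2g(x)+\frac1N\sum_i\mathbf P_N(y(x))_i\nabla^2G(x,\omega_i)+\frac rN\sum_{i,j}J_{ij}\nabla G(x,\omega_i)\otimes\nabla G(x,\omega_j)$$

with $J\in\partial\mathbf P_N(y(x))$. The corresponding Newton step is

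$$x^+=x-\mathbf H_N(x,J)^{-1}\nabla L_N(x).\tag{14}$$

We call a sequence of discretizations *consistent* if the empirical measures of the nodes converge weakly to $\mathbb P$, the norms $\|\lambda^N\|_\infty$ are bounded, and $\|\lambda^N-(\lambda(\omega_i))_i\|_N\to0$. In this case, (2) gives, for fixed $x'$ and uniformly in $x$,

$$\big\|\mathbf P_N(y(x))-\big(T_{Y_{x'}}(Y_{x'}(\omega_i))\big)_i\big\|_N\le\|Y_x-Y_{x'}\|_{C(\Omega)}+o(1).\tag{15}$$

In particular, $\nabla L_N(x_N)\to\nabla L(x')$ whenever $x_N\to x'$.

**Lemma 4** *Let Assumptions 1 and 2 hold and let $\epsilon>0$. There exist $\rho_0,\epsilon'>0$ and a finite family of finitely valued, a.s. continuous random variables $H$ with the following property. For every consistent discretization and all large $N$, we have $\|\mathbf H_N(x,J)-\mathbf H\|\le\epsilon$ whenever $\|x-\bar x\|\le\rho_0$, the matrix $J$ is symmetric with $0\le J\le\mathrm{Id}$, and*

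$$|\langle h,Jh\rangle_N-Q(H,H)|\le\epsilon',\qquad h_i:=H(\omega_i),\tag{16}$$

*for each $H$ in the family.*

*Proof* By (15), the first two terms of $\mathbf H_N$ are within $\epsilon/3$ of those of $\mathbf H$ for small $\rho_0$ and large $N$. Partition $\Omega$ into finitely many sets of small diameter with null boundaries. This gives a finitely valued, a.s. continuous $\tilde\Gamma$ that is uniformly close to $\nabla G(x)$ for $x$ near $\bar x$. Both $J$ and $Q$ have norm at most one, so we can substitute $\tilde\Gamma$ in both third terms at a total cost of $\epsilon/3$. The resulting operators are symmetric and act on the finite-dimensional span of the values of $\tilde\Gamma$. By polarization, their difference is controlled by (16) for $H=\langle\tilde\Gamma,d\rangle$ and finitely many $d$. □

**Assumption 3** *For $x$ in a ball $\mathcal U$ about $\bar x$, each $Y_x$ has a density. For every event $A$, the measure $\mathbb P(A\cap\{Y_x\in\cdot\})$ is continuous at $x=\bar x$ in total variation. The covering numbers $\mathcal N(t)$ of $\{G(x)\mid x\in\mathcal U\}$ in $C(\Omega)$ satisfy $t\log\mathcal N(t)\to0$ as $t\downarrow0$.*

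*Remark 4* Suppose that $\Omega=[0,1]^m$ and that $\mathbb P$ has a density. A local change of variables gives the first two conditions if $x\mapsto Y_x$ is continuous into $C^1(\Omega)$ and $\nabla_\omega Y_x\ne0$ a.e. The entropy condition holds if $\mathcal X$ is finite dimensional. It also holds if $G(\mathcal U)$ is bounded in $C^{m+1}(\Omega)$, since then $\log\mathcal N(t)=O(t^{-m/(m+1)})$.

**Theorem 3** *Let Assumptions 1–3 hold, let the nodes be independent samples from $\mathbb P$, and let $\lambda^N_i=\lambda(\omega_i)$. For every $\epsilon>0$ there is a nonrandom $\rho>0$ such that, a.s. for all large $N$,*

$$\|\mathbf H_N(x,J)-\mathbf H\|\le\epsilon\qquad\forall\,\|x-\bar x\|\le\rho,\quad J\in\partial\mathbf P_N(y(x)).\tag{17}$$

*Suppose in addition that $\nabla L(\bar x)=0$, that $\mathbf H$ is invertible, and that $\epsilon\|\mathbf H^{-1}\|\le1/8$. Then, a.s. for all large $N$, the function $L_N$ has a unique stationary point $\bar x_N$ in this ball, and $\bar x_N\to\bar x$. Every step (14) from the ball remains in it and satisfies*

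$$\|x^+-\bar x_N\|\le4\epsilon\|\mathbf H^{-1}\|\,\|x-\bar x_N\|.$$

*Proof* The discretization is a.s. consistent, so it suffices for (17) to verify (16) for each $H$. Apply Proposition 1 with tolerance $\epsilon'$ and $b=\|Y\|_\infty+1$. Choose $\rho\le\rho_0$ so that the ball lies in $\mathcal U$ and, on the ball, $|Y_x|\le b$ and the law of $(Y_x,H)$ is within $\delta$ of $\nu$.

There is a set of at most $\mathcal N(\delta/(3rN))=e^{o(N)}$ points $x'$ in the ball such that every $Y_x$ is uniformly within $2\delta/(3N)$ of some $Y_{x'}$. Apply Proposition 1 at each of these points. The union bound and the Borel–Cantelli lemma give (17).

The chain rule for Clarke Jacobians along segments now gives, on the ball,

$$\|\nabla L_N(x)-\nabla L_N(x')-\mathbf H(x-x')\|\le\epsilon\|x-x'\|.$$

Since $\nabla L_N(\bar x)\to0$, the map $x\mapsto x-\mathbf H^{-1}\nabla L_N(x)$ is eventually a contraction of the ball, and its fixed point $\bar x_N$ tends to $\bar x$. The Newton estimate follows from the last display with $x'=\bar x_N$, from (17), and from $\|\mathbf H_N(x,J)^{-1}\|\le2\|\mathbf H^{-1}\|$. The contraction factor is at most $1/2$, so the ball is invariant for large $N$. □

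Thus any prescribed linear rate holds on a ball that does not depend on $N$. This is the form of mesh independence established in [12], and here it holds even when $\mathbf P$ has no Newton derivative.

### 5.3 Failure on Tensor Grids.

Consistency alone does not imply (17). Let $\mathbb P$ be uniform on $[-\frac12,\frac12]^2$, with coordinates $\xi_1,\xi_2$, and take the Gini spectrum $\sigma(u)=2u$. For $x\in\mathbb R$, $\alpha>0$ and $r>4$, set

$$g(x)=\tfrac\alpha2x^2,\qquad G(x)=\xi_1+x\xi_2,\qquad\lambda=1,\qquad\bar x=0.$$

The function $q_Y-\sigma$ is strictly increasing. Hence there are no pools, $\mathbf P(Y)=1+2\xi_1$ and $T'(Y)=2/r$. Assumptions 1–3 hold, $\bar x$ minimizes the strongly convex function $L$, and $\mathbf H=\alpha+1/6$.

**Proposition 2** *Discretize this problem by the $n\times n$ midpoint rule with $\lambda^N=1$, and fix a bounded interval $I$. Outside a subset of $I$ of measure at most $4|I|/r+O(n^{-1}\log n)$, the only generalized Hessian is $\alpha$.*

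*Proof* Consecutive cell averages of $\sigma$ differ by $2/n^2$. The differences between coordinates of $y(x)$ have the form $r(j+kx)/n$, with integers $(j,k)\ne(0,0)$ and $|k|<n$. If $\operatorname{dist}(kx,\mathbb Z)>2/(rn)$ for $1\le k<n$, then all of them exceed $2/n^2$ in absolute value. In this case $a$ is strictly increasing, $\mathbf P_N$ is locally constant, and $\mathbf H_N=\alpha$. By periodicity, the condition for a given $k$ excludes a subset of $I$ of measure at most $4(|I|+1/k)/(rn)$. Summing over $k$ completes the proof. □

At these points, $x^+$ differs from $x-\nabla L(x)/\alpha$ by an amount that vanishes as $n\to\infty$. By Theorem 2, $x-\nabla L(x)/\alpha=-x/(6\alpha)+o(x)$. For small $\alpha$ and large $r$, the Newton step on fine grids therefore magnifies the error from most points of any small fixed interval about the solution.

## 6 A Practical Safeguard.

Theorem 3 does not cover deterministic quadrature. It also does not cover later iterations of the primal-dual algorithm on a reused sample, because the multiplier then depends on that sample. In both cases, we can recover the Hessian by supplying the randomness ourselves.

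---

**Algorithm 1** Dithered Newton Step

**Input:** $x\in\mathcal X$ and a width $s>0$.

1. Compute $y(x)$, $\mathbf P_N(y(x))$ and $\nabla L_N(x)$.
2. Draw independent uniform $U_i\in(0,1)$ and set $\tilde y_i=s(\lfloor y_i(x)/s\rfloor+U_i)$.
3. Return $x^+$ from (14) with $J=J(\tilde y)$.

---

The objective function and its gradient are unchanged. The added cost is one sort and one isotonic regression, with no further evaluation of $G$.

**Theorem 4** *Let Assumptions 1 and 2 hold and fix a consistent discretization. For every $\epsilon>0$ and every sufficiently small $s>0$, there are $\rho,c>0$ and $N_0$ such that the following holds. For each $N\ge N_0$ and each $x$ with $\|x-\bar x\|\le\rho$, we have*

$$\|\mathbf H_N(x,J(\tilde y))-\mathbf H\|\le\epsilon$$

*with probability at least $1-e^{-cN}$. If $\nabla L(\bar x)=0$, $\mathbf H$ is invertible and $\epsilon\|\mathbf H^{-1}\|\le1/2$, then on the same event*

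$$\|x^+-\bar x\|\le2\|\mathbf H^{-1}\|\big(2\epsilon\|x-\bar x\|+\|\nabla L_N(x)-\nabla L(x)\|\big).$$

*Proof* We again verify (16) for each $H$. Choose $b$ to bound $|Y|$ and all $|\tilde y_i|$ for $s\le1$ and $x$ near $\bar x$. Take $\delta$ from Proposition 1 with tolerance $\epsilon'$. Let $\nu^s$ be obtained by averaging the densities of $\nu$ over the intervals $[js,(j+1)s)$. For small $s$, it is within $\delta/2$ of $\nu$ in total variation.

Fix such an $s$. The pairs $(\lfloor y_i(x)/s\rfloor,h_i)$ fall into at most $k$ classes, where $k$ does not depend on $N$. Let $\nu'$ be the average of the laws of the pairs $(\tilde y_i,h_i)$. It is determined by the class frequencies. As $N\to\infty$ and $x\to\bar x$, the empirical law of $(y_i(x),h_i)$ converges weakly to $\nu$. Since $Y$ does not charge $s\mathbb Z$, the frequencies converge, and $\nu'\to\nu^s$ in total variation. Hence Proposition 1 applies to $\nu'$ for small $\rho$ and large $N$.

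A sample of $N$ independent draws from $\nu'$ has exactly the expected class counts with probability at least $(N+1)^{-k}$ [10, Th. 11.1.4]. Conditioned on this event, it is distributed as a random permutation of the pairs $(\tilde y_i,h_i)$. The quadratic form in (16) is invariant under permutations. Thus (16) fails with probability at most $(N+1)^ke^{-\delta N}$, which proves the first claim.

By Theorem 2, we may decrease $\rho$ so that $\|\nabla L(x)-\mathbf H(x-\bar x)\|\le\epsilon\|x-\bar x\|$. Substituting this into (14) gives the second claim. □

*Remark 5* The multiplier update preserves consistency. If $x_N\to x'$, then (15) and Lemma 2 show that $\mathbf P_N(y(x_N))$ is consistent with the continuous multiplier $\mathbf P(Y_{x'})$. Theorem 4 therefore applies at any fixed outer iteration at which Assumption 2 holds, provided that the earlier primal iterates converge as $N\to\infty$ and the penalty parameters do not depend on $N$.

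## 7 Conclusions and Outlook.

For spectral risk measures, the multiplier update of the primal-dual algorithm has a Newton derivative exactly when the spectrum is locally constant almost everywhere. For the other spectra, the behavior of the discretized Newton method can depend on the fine arrangement of the nodes. Under our assumptions, independent samples reproduce the true Hessian, while a tensor grid can lose its entire covariance term. Dithering restores that term and gives local contraction up to the quadrature error in the gradient.

Our Newton estimates are local, and they concern unconstrained subproblems with equal weights and a fixed penalty parameter. We have not shown that the undithered Hessians remain accurate when the multiplier is computed from the same sample. That question remains open, as does a characterization of Newton differentiability for law-invariant coherent risk measures that are not spectral.
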